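# Accessible Polynomial Loops, Linear Cascades and the Optional Stopping Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far martingale invariants extend to non-linear probabilistic loops. The loop body is $x:=F(x,r)$, where $F$ is any polynomial map with rational coefficients, so the noise may depend on the state in any polynomial way. We assume a rational initial state, unbounded continuous samples such as Gaussians, and accessibility: the state has a density after finitely many steps. We prove that every polynomial in the program variables is either computed by a finite cascade of linear loops, or takes doubly exponential values with positive probability. An algorithm tells which case holds and finds the least depth of a cascade. Three consequences follow. A polynomial martingale with an integrable dominating function has depth at most one. It is decidable whether finite run-time moments justify optional stopping for all powers of a given polynomial. Finally, for samples with rational moments, it is decidable, with no degree bound, whether a given polynomial has a sum-of-squares persistence certificate for the loop body.

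## 1 Introduction

A martingale over the variables of a probabilistic loop says something about the output only if the Optional Stopping Theorem (OST) applies to it. Schreuder and Ong [17] proposed to check this with an integrable, uniformly dominating function, a precondition they call (IUD). For non-linear programs they obtain that function from a sum-of-squares (SOS) polynomial whose expectation contracts at each step. They search for such a *persistence certificate* one degree at a time. Schreuder, Winkler, Kovács and Ong [18] later derived domination from moments of the run-time, for linear loops without expanding eigenvalues.

These are sufficient conditions. They do not say which non-linear loops can have dominated invariants, or when the search for a certificate may be abandoned. Syntactic tests cannot answer this, because a polynomial change of variables can hide a linear loop.

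We address both questions for loop bodies $x:=F(x,r)$ with $F$ an arbitrary polynomial map over $\mathbb Q$. Throughout, the initial state is rational, the loop is *accessible*, and the samples have bounded densities that are positive on sets of infinite measure (Definition 1). The body has no branching, and accessibility excludes variables that the noise never reaches.

Our main result is a structure theorem (Theorems 2 and 3). Let $P$ be a polynomial in the $d$ program variables, and consider its degree in the samples after $n$ steps. There are exactly two possibilities.

- The degree has order $n^j$ for an integer $0\le j\le d$. Then $P$ is computed by a *cascade* of depth $j$. This is a triangular linear loop followed by $j$ further linear loops, each with coefficients that are rational functions of the preceding one.
- The degree grows exponentially, at an algebraic rate. Then the state escapes doubly exponentially fast with positive probability.

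The case and the integer $j$ are computable.

Our second contribution relates the depth to optional stopping (Theorem 4). If $\mathbb E|P|$ grows at most exponentially, as it does for a martingale satisfying (IUD), then the depth is at most one. Finite run-time moments suffice for all powers of $P$ exactly when the depth is zero and no eigenvalue lies outside the unit disc. So a restriction like the one in [18] is necessary.

Third, we decide whether a given $P$ has a persistence certificate of any degree for the loop body, when the moments of the samples are rational (Theorem 5).

The difficult step is to construct the layers of a cascade from growth information alone. We do this by measuring the growth of differential forms as well as polynomials. A Wronskian argument shows that the loop is linear along the directions killed by a maximal slowly growing form. We then show that the functions constant in these directions are quotients of slowly growing polynomials.

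**Outline.** Sec. 2 recalls the results we use, and Sec. 3 defines loops and cascades. Sec. 4 proves the cascade theorem. Sec. 5 treats explosion and optional stopping, and Sec. 6 treats persistence. Sec. 7 gives examples and Sec. 8 discusses related work. The lemmas are proved in the appendices.

## 2 Martingales, optional stopping, and instability flags

The *Doob martingale* of an integrable process $\{Z_n\}$ adapted to $\{\mathcal F_n\}$ is
$$M_n=Z_0+\sum_{i=1}^n\big(Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}]\big).$$
A martingale satisfies *(IUD)* if $\sup_n|M_n|$ is integrable. If $T$ is an almost surely finite stopping time and $\{M_{n\wedge T}\}$ satisfies (IUD), then $\mathbb E(M_T)=\mathbb E(M_0)$ by dominated convergence.

We use three classical facts.

- **Pólya's inequality.** If $f\in\mathbb R[z]$ is monic of degree $k\ge1$, then $\{z\in\mathbb R:|f(z)|\le S^k\}$ has measure at most $4S$.
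- **The Hardy–Littlewood theorem.** If $c_k\ge0$ and $\sum_kc_kz^k\sim\kappa(1-z)^{-j}$ as $z\uparrow1$, with $\kappa>0$ and $j\in\mathbb N$, then $\sum_{k<n}c_k\sim\kappa n^j/j!$.
- **Fatou's lemma on power series.** A rational function with integer Taylor coefficients equals $p/q$ for coprime $p,q\in\mathbb Z[z]$ with $q(0)=1$.

We also need one result from invariant theory. A basis $\eta_1,\dots,\eta_e$ of a space $E$ gives coordinates on $E^{\otimes t}$, indexed by words of length $t$. A monomial in these coordinates has *weight* $(b_1,\dots,b_e)$ if the letter $i$ occurs $b_i$ times in total.

**Theorem 1 (Instability flag; Kempf [14], Ramanan–Ramanathan [16, §1]).** *Let $E$ have dimension $e$ over a field of characteristic zero, and let $0\ne\tau\in E^{\otimes t}$ with $t\ge1$. There are a basis of $E$ and a homogeneous polynomial $I$ of degree $h\geq1$ in the coordinates, with rational coefficients, such that:*

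1. *$I(u\tau)=I(\tau)\ne0$ for every unipotent upper triangular matrix $u$ over any extension field;*
2. *all monomials of $I$ have the same weight $b_1\ge\dots\ge b_e\ge0$.*

If $\tau$ is semistable for $\mathrm{SL}(E)$, then $I$ is an invariant. Otherwise the basis diagonalises Kempf's optimal one-parameter subgroup, with decreasing weights. Then $I$ is the Levi semi-invariant of [16], applied to the lowest weight component of $\tau$.

## 3 Polynomial loops, invariants and cascades

**Definition 1 (Accessible polynomial loop).** A *polynomial loop* has variables $x=(x_1,\dots,x_d)$, a vector $r$ of $m$ sample variables, an update $F\in\mathbb Q[x,r]^d$ and an initial state $X_0\in\mathbb Q^d$. With a fresh vector $r_n$ for each step, put
$$\Phi_0=x,\qquad\Phi_n=F(\Phi_{n-1},r_n).$$
The semantics is $X_n=F(X_{n-1},R_n)$, where the random vectors $R_n$ are i.i.d. with independent components. We assume:

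- **(A1) Accessibility.** For some $\ell\geq 1$, the map $\psi=\Phi_\ell(X_0,\cdot)$ is dominant, that is, its Jacobian has rank $d$ at some point.
- **(A2) Samples.** Each sample has finite moments of all orders, and a bounded density that is positive on a set of infinite Lebesgue measure.

Condition (A1) says that $X_\ell$ has a density, and $\ell$ is part of the input. Normal, exponential and Laplace samples satisfy (A2). Sec. 4 uses only (A1).

The *pre-expectation* is $\mathrm{pre}\mathbb E(g)(x)=\mathbb E\,g(F(x,R_1))$. A *seed* is a non-constant $P\in\mathbb Q[x]$. As in [3, 17], its invariant is the Doob martingale $\{M_n\}$ of $\{P(X_n)\}$.

The guard enters only through the *run-time*. This is an almost surely finite stopping time $T$, for a filtration in which $R_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. A run-time is *geometric* if it is independent of the samples and $\mathbb P(T=n)=(1-q)q^n$ for some $0<q<1$. The seed $P$ is *sound for $T$* if $P(X_T)$ is integrable and $\{M_{n\wedge T}\}$ satisfies (IUD).

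**Definition 2 (Cascade).** A *cascade of depth $j$* is a list $\Psi_0,\dots,\Psi_j$ of vectors over $\mathbb Q[x]$ that satisfy polynomial identities
$$\Psi_0(F(x,r))=A_0(r)\,\Psi_0(x),$$
$$q_k(x)\,\Psi_k(F(x,r))=A_k(x,r)\,\Psi_k(x)\qquad(1\le k\le j).$$
Here $A_0(r)$ is block triangular with constant diagonal blocks. The polynomial $q_k\ne0$, and the coefficients of the entries of $A_k$ as polynomials in $r$, are linear combinations of entries of $\Psi_{k-1}$. The cascade *computes* the linear combinations of entries of $\Psi_j$. The *depth* of a seed is the least depth of a cascade computing it, and is $\infty$ if there is none.

By accessibility, $q_k(X_n)\ne0$ almost surely for $n\ge\ell$. From then on each layer is a linear loop driven by the samples and by the preceding layer.

**Notation.** For $g\in\mathbb Q[x]$ write $g^{[n]}=g\circ\Phi_n$.

- $D_n(g)$ is the total degree of $g^{[n]}$ in $r_1,\dots,r_n$.
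- $W_n(g)\subseteq\mathbb Q[x]$ is the span of the coefficients of $g^{[n]}$ as a polynomial in these variables, and $W(g)=\sum_nW_n(g)$.
- The operators $L_a$, for $a\in\mathbb N^m$, are defined by $g(F(x,r))=\sum_a(L_ag)(x)\,r^a$.

Thus
$$D_{n+1}(g)=\max_a\big(|a|+D_n(L_ag)\big).\tag{1}$$
For $\mu=(\mu_0,\dots,\mu_{n-1})$ put $g_\mu=L_{\mu_{n-1}}\cdots L_{\mu_0}g$. This is the coefficient of $r_n^{\mu_0}\cdots r_1^{\mu_{n-1}}$ in $g^{[n]}$. We call $\mu$ a *path* of $g$ if $g_\mu\ne0$, and write $\mu|k$ for its first $k$ terms.

Let $\sigma$ be the substitution $x\mapsto F(x,r_1)$, $r_i\mapsto r_{i+1}$. Then $\sigma g^{[n]}=g^{[n+1]}$. The letters $c,C$ denote positive constants.

**Lemma 1.** *Every path extends to a longer one, and $\sigma$ is injective. If $h\in W_k(g)$ then $D_n(h)\le D_{n+k}(g)$. There is $C$ such that, for all $g\neq0$,*
$$\deg g\le C\deg(g\circ\psi)\le C\,D_\ell(g).$$

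It follows that
$$\mathcal A_j=\{g\in\mathbb Q[x]:D_n(g)=O(n^j)\}$$
is a subalgebra of $\mathbb Q[x]$. It is closed under the $L_a$, and it contains every factor of each of its non-zero elements.

## 4 Degree growth and cascades

### 4.1 The growth of polynomials

For $\lambda>1$ we discount old samples. Let $\delta^\lambda_n(g)$ be the maximum of $\sum_k\lambda^{-k}|\mu_k|$ over the paths of $g$ of length $n$. It is non-decreasing in $n$, and we write $\delta^\lambda(g)\in[0,\infty]$ for its limit. Put $\Lambda(g)=\limsup_nD_n(g)^{1/n}$.

**Lemma 2.** *For every non-constant $g$ one can compute a rational $\lambda_0>1$ and a finite set $\mathcal R\subset\mathbb Q(t)$, without poles in $(1,\lambda_0)$, such that the following hold.*

1. *If $\Lambda(g)>1$, then $\Lambda(g)$ is algebraic of degree at most $d$.*
2. *If $\Lambda(g)=1$, then $\delta^\lambda(g)=\rho(\lambda)$ on $(1,\lambda_0)$ for a single $\rho\in\mathcal R$. The pole order $j$ of $\rho$ at $1$ lies in $\{0,\dots,d\}$, and*
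$$D_n(g)=\Theta(n^j),\qquad\liminf_nD_n(g)/n^j\ge2^{-d}/j!.$$
3. *In case 2 there are $\lambda>1$ and an infinite path $\mu$ with $\sum_{k<n}|\mu_k|=\Theta(n^j)$ and $\delta^\lambda(g_{\mu|k})=\sum_{i\ge0}\lambda^{-i}|\mu_{k+i}|$ for all $k$.*

### 4.2 The growth of differential forms

Fix $j\ge1$. For a polynomial differential form $\omega$ in $x$, the pull-back $\Phi_n^*\omega$ is a form in $x,r_1,\dots,r_n$. Let $D_n(\omega)$ be the largest degree of its coefficients in the samples. Call $\omega$ *small* if $D_n(\omega)=O(n^{j-1})$. The small $0$-forms are the elements of $\mathcal A_{j-1}$.

**Lemma 3.** *There is $\varepsilon>0$ such that every polynomial form $\omega$ is small or has $\limsup_nD_n(\omega)/n^j\ge\varepsilon$. If $\omega$ is small and $\Phi_n^*\omega=\sum_{\nu,J}r^\nu\,\omega_{\nu,J}(x)\wedge dr_J$, then each $\omega_{\nu,J}$ is small.*

Let $K=\mathbb Q(x)$, and let $\Omega$ be the $K$-space of rational $1$-forms. For a subspace $U\subseteq\Omega$, take the wedge product of a basis and scale it to have coprime polynomial coefficients. Call the result $\theta_U$, with $\theta_0=1$. Fix $U$ of maximal dimension such that $\theta_U$ is small, and consider the field
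$$Y=\{f\in K:df\in U\}.$$

**Lemma 4.** *If $g\in\mathcal A_j$, then $W(g)$ spans a finite-dimensional vector space over $Y$.*

**Lemma 5.** *$Y$ is contained in the fraction field of $\mathcal A_{j-1}$.*

### 4.3 The cascade theorem

**Theorem 2 (Cascade).** *Let $P$ be a seed of a loop satisfying (A1). Exactly one of the following holds.*

1. *$P$ has depth $j\le d$, and $D_n(P)=\Theta(n^j)$.*
2. *$P$ has depth $\infty$, and $\Lambda(P)>1$ is algebraic of degree at most $d$.*

*The depth is computable. When it is finite, so is a cascade of that depth.*

*Proof.* We first show by induction that every finite set $\mathcal S\subset\mathcal A_j$ is computed by one cascade of depth $j$. Put $W=\sum_{g\in\mathcal S}W(g)$.

Let $j=0$. By Lemma 1, $D_\infty=\sup_nD_n$ is bounded on $W$, and hence so is the degree in $x$. Thus $W$ is finite-dimensional. By (1), $L_a$ lowers $D_\infty$ by at least $|a|$. So any basis of $W$ adapted to the filtration by $D_\infty$ serves as $\Psi_0$.

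Let $j\ge1$. By Lemmas 4 and 5, $W$ spans a finite-dimensional space over the fraction field of $\mathcal A_{j-1}$. Let $\Psi_j$ list $\mathcal S$ together with a basis of this space chosen in $W$. Clearing denominators gives $q_jL_a\Psi_j=A_{j,a}\Psi_j$, with $q_j$ and the entries of the $A_{j,a}$ in $\mathcal A_{j-1}$. Only finitely many $a$ occur. Apply the induction hypothesis to these elements of $\mathcal A_{j-1}$.

Conversely, consider a cascade. Each term in a product of the block triangular matrices $A_0(r_i)$ contains boundedly many off-diagonal blocks. So $D_n(\Psi_0)$ is bounded. Also
$$D_{n+1}(\Psi_k)\le D_n(\Psi_k)+D_n(\Psi_{k-1})+C,$$
so the entries of $\Psi_j$ lie in $\mathcal A_j$. Thus $P$ has depth at most $j$ if and only if $P\in\mathcal A_j$. Lemma 2 gives the dichotomy.

To decide whether $P\in\mathcal A_j$, run two searches in parallel. The first enumerates cascades of depth $j$ until one computes $P$. The second looks for $n$ and a rational $\lambda\in(1,\lambda_0)$ such that $D_n(P)>\lambda^n\rho(\lambda)$ for all $\rho\in\mathcal R$ of pole order at most $j$ at $1$.

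If $P\in\mathcal A_j$, the first search succeeds. The second cannot, since $D_n\le\lambda^n\delta^\lambda$. If $P\notin\mathcal A_j$, the first search fails and $D_n(P)/n^j$ is unbounded. Then the second succeeds with some $\lambda=1+1/n$. Do this for $j=0,\dots,d$. ∎

## 5 Explosion and the (IUD) precondition

A high degree need not produce large values, since the relevant coefficients could be tiny. Rationality and accessibility rule this out.

**Lemma 6.** *If $\mu$ is a path of $P$ of length $n$, then every non-zero coefficient of $P_\mu\circ\psi$ has modulus at least*
$$\exp\Big(-C\sum_{k\le n}\deg P_{\mu|k}\Big),$$
*where $C$ depends only on the loop and the seed $P$.*

**Lemma 7.** *There is $C$ such that for each $S\ge1$ there is $\eta_S\in(0,1]$ with the following properties. Let $f\ne0$ be a polynomial in $N$ independent samples.*

1. *If $f$ has a term $a\,r^\nu$ whose monomial divides no other monomial of $f$, then $\mathbb E|f|^p\ge\eta_S^N\big(|a|S^{|\nu|}\big)^p$ for all $p\ge1$.*
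2. *If $f$ has degree $k$ in some variable, and all its non-zero coefficients have modulus at least $a$, then $\mathbb P\big(|f|\ge aS^ke^{-C\deg f}\big)\ge\eta_S/2$.*

**Theorem 3 (Explosion).** *Let $P$ be a seed of a loop satisfying (A1) and (A2). If $P$ has finite depth $j$, then $\log^+|P(X_n)|=O(n^{j+1})$ almost surely. Otherwise put $\Lambda=\Lambda(P)$. There is $c>0$ such that, with positive probability,*
$$\limsup_n\big(\log^+|P(X_n)|\big)^{1/n}\ge\Lambda\quad\text{and}\quad\|X_n\|_\infty\ge\exp(c\Lambda^n)\ \text{ for all large }n.$$

*Proof.* Let $\Delta_n$ be the degree of $P^{[n]}$ in $x$. Lemma 1 and the description by paths give
$$\Delta_n\le C\,D_{n+\ell}(P),\qquad D_n(P)\le C\sum_{k<n}\Delta_k.\tag{2}$$
Let $H_i$ be $\log^+$ of the largest $\ell^1$-norm of the coefficient vector of a component of $F(\cdot,R_i)$. The $H_i$ are i.i.d. and integrable. Composing $g$ with $F(\cdot,R_i)$ multiplies its $\ell^1$-norm by at most $e^{H_i\deg g}$. Hence
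$$\log^+|P(X_{s+k})|\le C+\Delta_k\log^+\|X_s\|_\infty+\sum_{i=1}^k\Delta_{k-i}H_{s+i}.\tag{3}$$
The first claim follows from (2), (3) with $s=0$, and the law of large numbers.

Now let $\Lambda>1$. By (2), $\limsup_n\Delta_n^{1/n}=\Lambda$. Choose $1<\kappa_1<\kappa_2<\cdots$ tending to $\Lambda$. Each sequence $\Delta_n/\kappa_i^n$ is unbounded, so it has infinitely many record values. We can therefore choose $N_i\uparrow\infty$ with
$$\Delta_{N_i-k}\le\kappa_i^{-k}\Delta_{N_i}\qquad(0\le k\le N_i).\tag{4}$$

Consider $P(X_{N_i+\ell})$ as a polynomial in the samples. By (2) and (4), its total degree is at most $C\Delta_{N_i}$. By Lemma 6, its non-zero coefficients have modulus at least $e^{-C\Delta_{N_i}}$. By Lemma 1, it has degree at least $c\Delta_{N_i}$ in one of the first $\ell m$ samples. Lemma 7(2), with a large fixed $S$, gives
$$\mathbb P\big(\log|P(X_{N_i+\ell})|\ge\Delta_{N_i}\big)\ge\eta_S/2.$$
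So with probability at least $\eta_S/2$, infinitely many of these events occur. As $\Delta_{N_i}\ge\kappa_i^{N_i}$, the bound on the $\limsup$ follows.

On this event, fix $s\ge\ell$ and take $s+k=N_i+\ell$ in (3). Divide by $\Delta_{N_i}$, use (4), and pass to the limit along the events that occur:
$$1\le\Lambda^{\ell-s}\log^+\|X_s\|_\infty+\sum_{i>s}\kappa_1^{\ell-i}H_i.$$
The last sum tends to zero almost surely as $s\to\infty$. ∎

**Lemma 8.** *If $P$ has finite depth $j\ge1$, there are $c,C>0$ such that, for all $S,p\ge1$ and all large $n$,*
$$\mathbb E|P(X_{n+\ell})|^p\ge\eta_S^{m(n+\ell)}\big(e^{-C}S^c\big)^{pn^j}.$$

**Theorem 4 (Optional stopping).** *Let $P$ be a seed of a loop satisfying (A1) and (A2).*

1. *If $\mathbb E|P(X_n)|$ grows at most exponentially, then $P$ has depth at most one. This applies if $\{P(X_n)\}$ is a martingale satisfying (IUD), and also if $P$ is sound for some geometric run-time.*
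2. *The following are equivalent, and it is decidable whether they hold.*
   - *(a) Every power of $P$ is sound for every run-time whose moments are all finite.*
   - *(b) For some geometric run-time $T$, all moments of $P(X_T)$ are finite.*
   - *(c) $P$ has depth zero, and all eigenvalues of $L_0$ on $W(P)$ have modulus at most one.*

*Proof.* (1) Infinite depth is excluded by Theorem 3. Indeed, Markov's inequality and the Borel–Cantelli lemma give $\log^+|P(X_n)|=O(n)$ almost surely. Finite depth $j\ge2$ is excluded by Lemma 8 with $p=1$ and $S^c>e^C$.

(2) Clearly (a) implies (b).

Assume (b). Then $\mathbb E|P(X_n)|^p=O(q^{-n})$ for every $p$, with the same $q$. By part (1) the depth is at most one. Depth one contradicts Lemma 8: first choose $S$ with $e^{-C}S^c\ge2$, and then $p$ with $2^p\eta_S^m>1/q$. So the depth is zero. Comparing the $L^2$-norm with the $L^p$-norm and letting $p\to\infty$ gives $\limsup_n\|P(X_n)\|_2^{1/n}\le1$.

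Now $P(X_n)$ has bounded degree in $nm$ samples. Expand it in products of orthonormal polynomials. There are polynomially many terms, and the products have bounded coefficients. So the coefficients of $P(X_n)$ grow subexponentially. For a fixed path $\mu$ of length $s$, the coefficients of $(L_0^nP_\mu)\circ\psi$ are among those of $P(X_{s+n+\ell})$. Composition with $\psi$ is injective and the $P_\mu$ span $W(P)$. This proves (c).

Assume (c), and let $\Psi_0$ be the basis of $W(P)$ from the proof of Theorem 2. The diagonal blocks of $A_0(r)$ are those of $L_0$, so their powers grow polynomially. By induction over the blocks, every $L^p$-norm of $\Psi_0(X_n)$ grows polynomially in $n$. For $Q=P^k$, both $Q$ and $\mathrm{pre}\mathbb E(Q)$ are polynomials in $\Psi_0$. The variable $Q(X_T)$ and the stopped Doob martingale of $Q$ are dominated by
$$\sum_n1_{\{T\ge n\}}\big(|Q(X_n)|+|\mathrm{pre}\mathbb E(Q)(X_n)|\big).$$
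By Cauchy–Schwarz this is integrable when all moments of $T$ are finite. So (a) holds.

Condition (c) is decidable by Theorem 2 and linear algebra. ∎

## 6 Geometric persistence

A *persistence certificate* for $P$ is a polynomial $V\in\mathbb R[x]$ such that, for some $\alpha\in[0,1)$,
$$V\ge P^2\quad\text{and}\quad\mathrm{pre}\mathbb E(V)\le\alpha V\qquad\text{on }\mathbb R^d.$$
This is the condition of [17, §5] for the loop body without a guard. Such a certificate serves all guards at once.

**Lemma 9.** *Under (A1), it is decidable whether $W(P)$ is finite-dimensional.*

**Theorem 5 (Persistence).** *Let $P$ be a seed of a loop satisfying (A1) and (A2). The following are equivalent.*

- *(a) $P$ has a persistence certificate.*
- *(b) $P$ has a persistence certificate $V$ such that $V-P^2$ is SOS.*
- *(c) $W(P)$ is finite-dimensional, and $\mathrm{pre}\mathbb E^n(P^2)\to0$.*

*If the moments of the samples are rational and computable, it is decidable whether these conditions hold.*

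*Proof.* Expand $P^{[n]}$ in orthonormal polynomials of the samples. This writes $\mathrm{pre}\mathbb E^n(P^2)$ as a sum of squares of polynomials that span the real span of $W_n(P)$. Under (a) this sum is at most $\alpha^nV$. So the elements of $W(P)$ have degree at most $\frac12\deg V$, and (c) follows.

Assume (c). The iterates of $P^2$ span a finite-dimensional space on which $\mathrm{pre}\mathbb E$ has spectral radius less than one. Choose $\alpha<1$ above this radius and put
$$V=\sum_{n\ge0}\alpha^{-n}\,\mathrm{pre}\mathbb E^n(P^2).$$
The SOS polynomials of bounded degree form a closed cone, so $V-P^2$ is SOS. Also $\mathrm{pre}\mathbb E(V)=\alpha(V-P^2)\le\alpha V$. This gives (b), which implies (a).

To decide (c), apply Lemma 9. If the answer is positive, compute the space spanned by the iterates of $P^2$ and test the spectral radius on it. ∎

## 7 Examples

All assignments are simultaneous. Samples are standard normal unless stated otherwise.

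### 7.1 A loop in which every seed explodes

The running example of [17] has the body $x_i:=x_i+s_ix_1x_2$ for $i=1,2$, with normal samples $s_1,s_2$. From $(1,1)$ it is accessible with $\ell=1$.

Let $P$ have degree $k$ and top homogeneous part $P_k$. The top part of $P\circ F$ in $x$ is $P_k(s)(x_1x_2)^k$. So the degree in $x$ doubles at each step, and $\Lambda(P)=2$ for every seed. No seed has a persistence certificate, and none is sound for a geometric run-time. In particular, the quadratic polynomial reported in [17, §6.1] cannot satisfy the persistence inequality on all of $\mathbb R^2$.

### 7.2 A dominated martingale without a certificate

Start from $(u,y,z)=(1,1,0)$ and iterate
$$u:=u/2+s,\qquad y:=uy/20,\qquad z:=z+s'y.$$
The loop is accessible with $\ell=2$. The seed $z$ is a martingale of depth one, computed by $\Psi_0=(1,u)$ and $\Psi_1=(y,z)$.

We have $\sum_{k<n}|u_k|\le2+2\sum_{i<n}|s_i|$ and $\mathbb E\,e^{2|s|}<15$. Using $|u|\le e^{|u|}$ gives $\mathbb E|y_n|\le e^2(3/4)^n$. Hence $z$ satisfies (IUD).

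However, $W(z)$ contains $u^ny$ for every $n$. So $z$ has no persistence certificate. The depth bound in Theorem 4(1) is thus attained, and (IUD) holds for strictly more seeds than certificates can reach.

### 7.3 Depth and accessibility

The loop $x_1:=sx_1$, $x_k:=x_{k-1}x_k$ for $2\le k\le d$ is accessible from $(1,\dots,1)$. It has $D_n(x_k)=\binom nk$, so every depth from $1$ to $d$ occurs.

The loop $u:=u/2$, $y:=suy$, started from $(1,1)$, is not accessible. Every moment of $y_n$ is bounded in $n$, although $D_n(y)=n$. So Theorem 4(2) fails without (A1).

## 8 Related work, conclusions and further directions

Barthe et al. [3] generate invariants from seeds by Doob decomposition. Chakarov et al. [7] prove persistence with SOS supermartingales. Schreuder and Ong [17] combine the two and pose the persistence problem, which they approach in bounded degree. The implication from (c) to (a) in Theorem 4 is an argument of the same kind as in [18]. The converse is what is new there.

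Closed forms for moments are known for syntactic classes of loops [4, 15]. Amrollahi et al. [2] search in bounded degree for well-behaved polynomials outside these classes.

Sontag [19] developed the realisation theory of polynomial systems. He introduced algebraic input–output equations for them and related bounded degree to state-affine realisations. The depth-zero case of Theorem 2 is essentially in that theory. Transience of polynomial autoregressions was studied by Chan and Tong [8] and by Cline and Pu [9].

For deterministic maps, the study of degree growth through valuations is due to Favre and Jonsson [11]. Dang and Favre [10] and Abboud and Xie [1] prove that the growth rate is algebraic under an inequality between dynamical degrees. Hu [12] excludes growth between polynomial and exponential. Lemma 2 is an elementary counterpart for noisy loops.

The proof of Lemma 4 adapts the slope arguments that show leaves of positive foliations to be algebraic, due to Bost [5], Bogomolov and McQuillan, and Campana and Păun [6]. The use of instability flags to bound slopes of tensors comes from [16]. Lemma 5 starts from a device of Darboux and Jouanolou [13], and ends with a version of Fuchs's relation.

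### Conclusion

For accessible polynomial loops with unbounded continuous noise, every seed is computed by a linear cascade or explodes, and the alternative is decidable. Dominated polynomial martingales have depth at most one, and persistence certificates for a given seed can be decided.

We have not decided (IUD) itself for seeds of depth one, and we give no complexity bounds. A particular guard may also make a seed of large depth sound. It remains to extend the results to branching and to variables that the noise does not reach.

## A Supplementary materials for Section 3

A *degree function* is a map $w$ into $\mathbb R\cup\{-\infty\}$ that vanishes on $\mathbb Q^\times$, equals $-\infty$ only at $0$, and satisfies
$$w(fg)=w(f)+w(g),\qquad w(f+g)\le\max(w(f),w(g)).$$
If a sum of non-zero terms vanishes, the largest value of $w$ on the terms is attained at least twice.

**Proof of Lemma 1.** The image of $\psi$ lies in the image of $F$, so $F$ is dominant. This gives the first sentence. The second follows from (1).

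Restrict $\psi$ to a rational affine subspace of dimension $d$, with coordinates $z$, on which it is still dominant. Then $\mathbb Q(z)$ is a finite extension of $\mathbb Q(x)$. So $\deg_x$ extends to a degree function $w$ on $\mathbb Q(z)$, and
$$\deg g=w(g\circ\psi)\le\deg(g\circ\psi)\cdot\max(0,w(z_1),\dots,w(z_d)).$$
Finally, $g\circ\psi$ is a specialisation of $g^{[\ell]}$, so its degree is at most $D_\ell(g)$. ∎

## B Supplementary materials for Section 4

### B.1 Proof of Lemma 2

Write $D_n=D_n(g)$ and $\delta_n=\delta_n^\lambda(g)$. Then $\lambda^n\delta_n$ is the degree of $g^{[n]}$ when $r_k$ has weight $\lambda^k$ and $x$ has weight zero. We have
$$D_n\le\lambda^n\delta_n,\qquad\delta_n\le\sum_{k<n}\lambda^{-k}D_{k+1}.\tag{5}$$
Also $1\le\Lambda(g)<\infty$.

The $d+1$ polynomials $g^{[0]},\dots,g^{[d]}$ in $x$ are algebraically dependent over $\mathbb Q(r_1,\dots,r_d)$. So we can compute a non-trivial relation
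$$\sum_\alpha Q_\alpha(r_1,\dots,r_d)\prod_{i=0}^d(g^{[i]})^{\alpha_i}=0.$$
Apply $\sigma^n$. Two terms must have the same weighted degree. Hence there is a computable finite set of pairs $a,b\in\mathbb Z[t]$, with $0\neq a=\sum_{i\le d}a_it^i$, such that for all $n$ and $\lambda$ some pair satisfies
$$\sum_{i=0}^da_i\lambda^i\delta_{n+i}=b(\lambda).\tag{6}$$
Let $\mathcal R$ be the set of quotients $b/a$. Choose $\lambda_0$ so that on $(1,\lambda_0)$ no $a$ vanishes, and distinct members of $\mathcal R$ take distinct values.

*(1)* Let $1<\lambda<\Lambda=\Lambda(g)$. By (5) and monotonicity, $\delta_n\to\infty$ and $\limsup_n\delta_n^{1/n}\le\Lambda/\lambda$. Hence $\liminf_n\delta_{n+d}/\delta_n\le(\Lambda/\lambda)^d$.

Divide (6) by $\delta_n$ and pass to a subsequence. We get $\sum_ia_i\lambda^is_i=0$ for one of the polynomials $a$, with $1\le s_i\le(\Lambda/\lambda)^d$. Letting $\lambda\uparrow\Lambda$ shows that $\Lambda$ is a root of some $a$.

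*(2) and (3).* If $\Lambda=1$, then $\delta^\lambda(g)$ is finite for all $\lambda>1$, by (5). It is a supremum of convex functions of $\lambda$, hence continuous. Letting $n\to\infty$ in (6) shows that on $(1,\lambda_0)$ it always equals the value of some member of $\mathcal R$. By connectedness this member is a single $\rho$. Let $j\le d$ be its pole order at $1$. Taking $\lambda=1+1/n$ in (5) gives $D_n=O(n^j)$.

Fix a transcendental $\lambda\in(1,\lambda_0)$ and write $\delta=\delta^\lambda$. It is a degree function on the algebra where it is finite, and
$$\delta(h)=\max_{a:\,L_ah\ne0}\big(|a|+\lambda^{-1}\delta(L_ah)\big).\tag{7}$$
Choose $\mu_0,\mu_1,\dots$ successively to attain this maximum, and put $g_k=g_{\mu|k}$. Then $\delta(g_k)=\rho_k(\lambda)$, where
$$\rho_0=\rho,\qquad\rho_{k+1}=t\,(\rho_k-|\mu_k|).$$

Any $d+1$ of the $g_k$ are algebraically dependent. So two distinct monomials in them have the same $\delta$, and their values $\rho_k(\lambda)$ are linearly dependent over $\mathbb Q$. As $\lambda$ is transcendental, the functions $\rho_k$ span a space of dimension at most $d$. Their pole orders at infinity are therefore bounded.

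If some $\rho_k$ had a pole at infinity, the recursion would raise its order at every step. So none has, $\rho_k(\infty)=|\mu_k|$, and
$$\rho_k(t)=\sum_{i\ge0}|\mu_{k+i}|\,t^{-i}.$$
These series converge for $|t|>1$, since $|\mu_k|\le D_{k+1}$.

By Fatou's lemma, $\rho(1/z)=p(z)/\prod_i(1-\omega_iz)$, with $p\in\mathbb Z[z]$, at most $d$ factors, and $|\omega_i|\le1$. So the positive number $\kappa=\lim_{z\uparrow1}(1-z)^j\rho(1/z)$ is at least $2^{-d}$. The Hardy–Littlewood theorem gives
$$D_n\ge\sum_{k<n}|\mu_k|\sim\kappa n^j/j!.\qquad∎$$

### B.2 Proof of Lemma 3

Adjoin $d$ tangent vectors $y_1,\dots,y_d$ to the state, initially zero. Update them by
$$y_i:=\frac{\partial F}{\partial x}\,y_i+\frac{\partial F}{\partial r}\,s_i,$$
with new sample vectors $s_i$. The enlarged loop satisfies (A1), because the Jacobian of $\psi$ is generically surjective.

A $k$-form $\omega$ gives the polynomial $\omega_x(y_1,\dots,y_k)$ of the enlarged loop. Its degree in the samples after $n$ steps differs from $D_n(\omega)$ by at most $k$. Lemma 2 for the enlarged loop gives the first claim, with $\varepsilon=2^{-d(d+1)}/j!$.

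For the second claim, $\Phi_{n+n'}^*\omega$ is obtained from $\Phi_n^*\omega$ by renaming the samples and replacing each $\omega_{\nu,J}$ with $\Phi_{n'}^*\omega_{\nu,J}$. No terms cancel, so $D_{n'}(\omega_{\nu,J})\le D_{n+n'}(\omega)$. ∎

### B.3 Proof of Lemma 4

Put $\theta=\theta_U$, $E=\Omega/U$ and $e=\dim E$. The dual $E^*$ is the space of derivations of $K$ annihilated by $U$, and its field of constants is $Y$. We may assume $e\ge1$. Let $\vec g=(g_1,\dots,g_N)$ consist of $N\geq 2$ elements of $W(g)$ that are linearly independent over $Y$. We shall bound $N$.

*Step 1: the Wronskian tensor.* Let $J_k\subseteq K^N$ be the $K$-span of the vectors obtained from $\vec g$ by applying at most $k$ derivations from $E^*$. The union of the $J_k$ is $K^N$. Otherwise its orthogonal complement is non-zero and stable under $E^*$. The reduced echelon basis of that complement then has entries in $Y$, contradicting independence.

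Put $n_k=\dim J_k/J_{k-1}$, with $J_{-1}=0$, and $t=\sum_kkn_k$. Since $n_k\le e^k$, we have $t/N\to\infty$ as $N\to\infty$.

Given $t$ derivations from $E^*$, form an $N\times N$ matrix that has, for each $k$, exactly $n_k$ rows $\zeta_1\cdots\zeta_k\vec g$. Each derivation is used once, in a fixed position. Such a row lies in $J_k$, and its class modulo $J_{k-1}$ is multilinear in the derivations. The determinant depends only on these classes. It therefore defines a non-zero tensor $\tau\in E^{\otimes t}$.

The same reasoning applies to derivations of an extension field $K'$ whose restrictions to $K$ lie in $K'\otimes E^*$. Their determinant is $\tau$ evaluated on the restrictions.

*Step 2: two families of norms.* We use the following fields $K'\supseteq K$ with degree functions $w$.

- **(P)** $K'=K$ and $w=-\mathrm{ord}_p$, for an irreducible polynomial $p$.
- **(N)** $K'=\mathbb Q(x,r_1,\dots,r_n)$, with $K$ embedded by $\Phi_n^*$, and $w$ the degree in the samples.

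In each case $K'\otimes\Omega$ embeds in the $1$-forms of $K'$. Extend $w$ to forms and tensors by taking the maximum over their coefficients in the coordinates of $K'$.

Choose a set $J$ of coordinates at which the image of $\theta$ has a largest coefficient. By Cramer's rule, the derivations of $K'$ annihilated by $U$ have a basis
$$\zeta_a=\partial_a+\sum_{i\in J}c_{ai}\partial_i\qquad(a\notin J),\qquad w(c_{ai})\le0.$$
Embed $K'\otimes E$ in a coordinate space by $\eta\mapsto(\eta(\zeta_a))_a$. This defines $w$ on tensors over $E$. Passing from the $\partial_a$ to the $\zeta_a$ and the $\partial_i$, $i\in J$, preserves the maximum norm. So for $\eta_1,\dots,\eta_i\in\Omega$ with classes $\bar\eta_1,\dots,\bar\eta_i\in E$,
$$w(\bar\eta_1\wedge\dots\wedge\bar\eta_i)=w(\theta\wedge\eta_1\wedge\dots\wedge\eta_i)-w(\theta).\tag{8}$$

The coordinates of $\tau$ are the determinants of Step 1, formed with the $\zeta_a$. In case (P) the $\zeta_a$ preserve the ring $\{w\le0\}$. In case (N) they do not increase $w$. Therefore
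$$w(\tau)\le0\ \text{ in case (P)},\qquad w(\tau)\le\sum_{k=1}^ND_n(g_k)\ \text{ in case (N)}.\tag{9}$$

*Step 3: from the tensor to a flag.* Apply Theorem 1 to $\tau$, obtaining $\bar\eta_1,\dots,\bar\eta_e$, $I$, $h$ and $b$. Put $\beta_i=b_i-b_{i+1}\ge0$, with $b_{e+1}=0$. Then $\sum_ii\beta_i=ht$.

Fix one of the norms. Gaussian elimination, pivoting each vector at a largest coordinate, gives a unipotent triangular change to a basis $\eta_1',\dots,\eta_e'$ of $K'\otimes E$ that is orthogonal for $w$. For this basis,
$$w(\bar\eta_1\wedge\dots\wedge\bar\eta_i)=\sum_{k\le i}w(\eta'_k).$$
The coordinate of $\tau$ at a word $k_1\cdots k_t$ has value at most $w(\tau)-\sum_sw(\eta'_{k_s})$. Evaluating $I$ in the new coordinates still gives $I(\tau)$, and every monomial has weight $b$. Hence
$$w(I(\tau))+\sum_i\beta_i\,w(\bar\eta_1\wedge\dots\wedge\bar\eta_i)\le h\,w(\tau).\tag{10}$$

Let $U_i=U+K\eta_1+\dots+K\eta_i$, and write $\theta\wedge\eta_1\wedge\dots\wedge\eta_i=c_i\theta_{U_i}$. Put $f=I(\tau)\prod_ic_i^{\beta_i}\in K^\times$. By (8) and (10),
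$$w(f)+\sum_i\beta_i\big(w(\theta_{U_i})-w(\theta)\big)\le h\,w(\tau).$$
In case (P) the sum vanishes, because the forms have coprime coefficients. So $w(f)\le0$ for every $p$, and $f$ is a polynomial. Hence $w(f)\ge0$ in case (N), and (9) gives
$$\sum_i\beta_i\big(D_n(\theta_{U_i})-D_n(\theta)\big)\le h\sum_{k=1}^ND_n(g_k).\tag{11}$$

*Step 4: counting.* Some $i$ has $\beta_i\ge ht/e^2$. By maximality of $U$, the form $\theta_{U_i}$ is not small, whereas $\theta$ is. Divide (11) by $n^j$ and take the $\limsup$. By Lemmas 1 and 3,
$$\varepsilon t/e^2\le N\limsup_nD_n(g)/n^j.$$
This bounds $t/N$, and hence $N$. ∎

### B.4 Proof of Lemma 5

Let $K_0$ be the fraction field of $\mathcal A_{j-1}$, and $\theta=\theta_U$. We may assume $k=\dim U\ge1$, since otherwise $Y=\mathbb Q$.

*Step 1: reduction to polynomials.* Let $0\ne f\in Y$, and factor it as a constant times $\prod_ip_i^{n_i}$, with distinct irreducible $p_i$ and $n_i\neq0$. From $df\wedge\theta=0$ we get
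$$\sum_in_i\,\frac{dp_i\wedge\theta}{p_i}=0.$$
So $dp_i\wedge\theta/p_i$ has no pole along $p_i$, and is a polynomial form. It is small, because $D_n(dp_i)\le D_n(p_i)$.

If this form were non-zero, it would be a polynomial multiple of $\theta_{U+K\,dp_i}$. That form would then be small, contradicting maximality. Hence $dp_i\in U$. It remains to show that every non-zero polynomial $p$ with $dp\in U$ lies in $\mathcal A_{j-1}$.

*Step 2: a linear differential system.* Write $W_n=W_n(p)$ and $s_n=\dim_{K_0}K_0W_n$. Fix $n\ge\ell$ at which $s=s_n$ is least among all indices $\ge\ell$.

By accessibility, $\Phi_n^*\theta$ has a non-zero coefficient $q$ at some $dr_J$, where $J$ is a set of $k$ sample variables. For $i\in J$, let $\xi_i$ be the contraction of $\Phi_n^*\theta$ with the other $k-1$ coordinate fields of $J$. The $\xi_i$ form a basis of the pull-back of $U$, which contains $dp^{[n]}$. Therefore
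$$q\,dp^{[n]}=\sum_{i\in J}\pm\,(\partial_ip^{[n]})\,\xi_i.$$

Take the $dx$-part, and specialise the samples to rational points at which $q$ is a non-zero polynomial in $x$. The resulting values of $p^{[n]}$ span $W_n$, and the values of $\partial_ip^{[n]}$ lie in $W_n$. By Lemma 3, the values of $q$ and of the $dx$-parts of the $\xi_i$ are small.

Now let $G$ be a column of $s$ elements of $W_n$ that form a $K_0$-basis of $K_0W_n$. We obtain
$$dG=A\,G,\tag{12}$$
where each entry of $A$ is a small $1$-form divided by a non-zero element of $\mathcal A_{j-1}$.

*Step 3: a fundamental matrix.* Pull (12) back by $\Phi_N$, and write $r$ for all the samples of these $N$ steps. For each sample variable we get $\partial_aG^{[N]}=A_aG^{[N]}$. By Lemma 3, the entries of $A_a$ lie in $K_0(r)$ and have degree $O(N^{j-1})$ in $r$, uniformly in $a$.

The coefficients of $G^{[N]}$ span $K_0W_{n+N}$ over $K_0$. Indeed, the $N$-th iterate of each element of $W_n$ is a $K_0(r)$-combination of the entries of $G^{[N]}$. Let $B$ be a $K_0$-basis of $K_0W_{n+N}$, and write $G^{[N]}=Z_N(r)B$. Then $Z_N$ has entries in $K_0[r]$, and its $s_{n+N}$ columns are independent over $K_0$.

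The entries of $B$ remain independent over $K_0(r)$, so $\partial_aZ_N=A_aZ_N$. Solutions of a linear system that are independent over the constants $K_0$ are independent over $K_0(r)$. Hence $s_{n+N}\le s$. By the choice of $n$, the matrix $Z_N$ is square and invertible.

*Step 4: the determinant is small.* Put $\gamma_N=\det Z_N$ and $\alpha=\operatorname{tr}A$. Then
$$\partial_a\gamma_N/\gamma_N=(\Phi_N^*\alpha)(\partial_a).\tag{13}$$
Take $N=\ell$. Specialise $x$ to a general rational point, and restrict $r$ to a general rational affine subspace of dimension $d$. This gives a finite extension $K'$ of $K$, of degree $\nu$ say, in which $\alpha=d\gamma/\gamma$ for some $\gamma\in K'$. Taking traces, $\nu\alpha=df/f$, where $f\in K$ is the norm of $\gamma$.

Every irreducible factor of the numerator or denominator of $f$ is a pole of $\alpha$. So it divides a non-zero element of $\mathcal A_{j-1}$, and therefore lies in $\mathcal A_{j-1}$. By (13), $\gamma_N^\nu/f^{[N]}$ does not depend on $r$. Thus $\deg_r\gamma_N=O(N^{j-1})$.

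*Step 5: the entries are small.* Restrict $r$ to a general rational line with parameter $t$, so that all the degrees involved are preserved. We obtain a polynomial matrix $Z(t)$ with $Z'=A(t)Z$. The degree of $\det Z$ and the degrees of the entries of $A(t)$ are at most some $\Delta\geq0$ with $\Delta=O(N^{j-1})$.

Fix a row of $Z$. After an invertible column operation over $K_0$, it has the form $(f_1,\dots,f_u,0,\dots,0)$, with the $f_i$ non-zero and of distinct degrees. Their Wronskian $\mathrm{Wr}$ has degree $\sum_i\deg f_i-u(u-1)/2$.

Let $v_0$ be the unit row vector that selects this row, and put $v_{i+1}=v_i'+v_iA(t)$. Then $v_iZ$ is the $i$-th derivative of the row, and $\deg v_i\le i\Delta$. Complete $v_0,\dots,v_{u-1}$ with unit vectors to an invertible matrix $\Xi$. The matrix $\Xi Z$ is block triangular. Its diagonal blocks are the Wronskian matrix and a polynomial matrix. Hence
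$$\max_i\deg f_i-s^2\le\deg\mathrm{Wr}\le\deg\det\Xi+\deg\det Z\le(s^2+1)\Delta.$$

So $D_N(G)=O(N^{j-1})$. Any non-zero element of $W_n$ can be included in $G$, and therefore $W_n\subseteq\mathcal A_{j-1}$. By (1), $p\in\mathcal A_{j-1}$. ∎

## C Supplementary materials for Section 5

**Proof of Lemma 6.** Let $M$ be a common denominator for the coefficients of $F$ and $\psi$. Applying $L_a$ to a polynomial $g$, or composing $g$ with $\psi$, multiplies its common denominator by at most $M^{\deg g}$. So $P_\mu\circ\psi$ has a common denominator at most $CM^{\sum_{k\le n}\deg P_{\mu|k}}$. The sum is at least $\deg P\geq 1$, so the constant can be absorbed. ∎

**Proof of Lemma 7.** By (A2), there is $\eta_S\in(0,1]$ such that each density is at least $\eta_S$ on a set of measure $4S+1$. Pólya's inequality then gives, for every sample $\xi$ and every real monic $u$ of degree $k\ge0$,
$$\mathbb P\big(|u(\xi)|\ge S^k\big)\ge\eta_S.\tag{14}$$

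*(1)* By (14), the $L^p$-distance from $\xi^k$ to the polynomials of lower degree is at least $\eta_S^{1/p}S^k$. The Hahn–Banach theorem gives a function $\varphi_k(\xi)$ of dual norm at most $\eta_S^{-1/p}S^{-k}$ that is orthogonal to the lower powers and has $\mathbb E(\varphi_k\xi^k)=1$.

Every other monomial of $f$ has some exponent smaller than the corresponding one in $\nu$. By independence, $a=\mathbb E\big(f\prod_i\varphi_{\nu_i}(\xi_i)\big)$. Apply Hölder's inequality.

*(2)* Order the variables $\xi_1,\dots,\xi_N$ with the distinguished one first. Take leading coefficients successively. This writes $f=a'\prod_if_i$, where $a'$ is a non-zero coefficient of $f$, and $f_i$ is monic in $\xi_i$ with coefficients that depend only on later variables. The degrees of the $f_i$ in $\xi_i$ sum to at most $\deg f$.

If $\beta$ bounds the densities, then $\mathbb E\log^-|\xi-z|\le2\beta$ for all $z\in\mathbb C$. Factor each $f_i$ and use Markov's inequality. With probability at least $1/2$ we get $\prod_{i\ge2}|f_i|\ge e^{-4\beta\deg f}$. Now condition on $\xi_2,\dots,\xi_N$ and apply (14) to $f_1$. ∎

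**Proof of Lemma 8.** Take $\lambda$ and $\mu$ from Lemma 2(3), and write $\delta=\delta^\lambda$. Among the paths of length $n$ that dominate $\mu|n$ componentwise, choose a maximal one $\mu'$. Iterating (7) gives
$$\delta(P)\ge\sum_{i<k}\lambda^{-i}|\mu'_i|+\lambda^{-k}\delta(P_{\mu'|k})\qquad(k\le n),$$
with equality when $\mu'$ is replaced by $\mu$. Hence $\delta(P_{\mu'|k})\le\delta(P_{\mu|k})$.

By Lemma 1 and (5), $\deg h\le C\delta(h)$ for all $h$. So
$$\sum_{k\le n}\deg P_{\mu'|k}\le C\sum_{i\ge0}\lambda^{-i}\sum_{k\le n}|\mu_{k+i}|=O(n^j).$$

Choose a monomial of $P_{\mu'}\circ\psi$ of largest degree. Multiply it by the monomial in the last $n$ steps that $\mu'$ describes. The product is a monomial of $P(X_{n+\ell})$ that divides no other. Its degree is at least $cn^j$, and by Lemma 6 its coefficient has modulus at least $e^{-Cn^j}$. Apply Lemma 7(1). ∎

## D Supplementary materials for Section 6

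**Proof of Lemma 9.** If $W(P)$ is finite-dimensional, then $D_n(P)=O(n)$ by (1). If $P$ has depth zero, then $W(P)$ is finite-dimensional. By Theorem 2 we may therefore assume that we have a cascade $\Psi_0,\Psi_1$ computing $P$.

*A minimal recurrence.* Put $K_1=\mathbb Q(\Psi_0)\subseteq K$ and $\mathbb K=K_1(r_1,r_2,\dots)$. All the $P^{[n]}$ lie in the $\mathbb K$-span of $\Psi_1$. Linear dependence over a finitely generated subfield is decidable by elimination. So we can find the least $s$ for which there is a non-trivial relation
$$\sum_{k=k_0}^sa_kP^{[k]}=0,\qquad a_k\in\mathbb Q[\Psi_0][r_1,\dots,r_s],\quad a_{k_0}a_s\ne0.$$
Here $k_0<s$. Applying $\sigma^n$, we see that $u_n=P^{[n]}$ solves
$$\sum_{k=k_0}^s\sigma^n(a_k)\,u_{n+k}=0.\tag{15}$$
Both end coefficients are non-zero. So any $s-k_0$ consecutive terms of $\{P^{[n]}\}_{n\ge k_0}$ have the same $\mathbb K$-span, and they are independent over $\mathbb K$.

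Expand the $P^{[n]}$ in a $K_1$-basis of the span of $\Psi_1$. Each coordinate sequence solves (15). By the independence just shown, these sequences span all solutions over $\mathbb K$ on any tail $n\geq n_1$, where $n_1\geq k_0$.

*The degrees of the coefficients.* Let $W'\subset\mathcal A_0$ be the sum of the spaces $W(h)$, where $h$ ranges over the coefficients of the $a_k$. It is finite-dimensional and computable. The filtrations of $W'$ by $D_n$ are eventually constant. By (1), they are constant as soon as two consecutive ones agree. So we can compute $n_0\ge\ell$ with $D_{n_0}=D_\infty$ on $W'$.

Let $w$ be the total degree in $r_1,\dots,r_{n_0}$. The $L_a$ do not increase $D_\infty$. Hence $w(\sigma^{n_0+n}a_k)$ is the maximum of $D_\infty$ on
$$V_n=\sum_h\sum_{i\ge n}W_i(h),$$
where $h$ ranges over the coefficients of $a_k$. Since $V_{n+1}=\sum_aL_aV_n\subseteq V_n$, these spaces are constant for $n\ge\dim W'$. So $w(\sigma^na_k)$ eventually equals a computable value $w_k$, with $w_k=-\infty$ if $a_k=0$.

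We have $w(P^{[n_0+n]})=\max\{D_{n_0}(h):h\in W_n(P)\}$. By Lemma 1, $D_{n_0}(h)$ lies between two constant multiples of $\deg h$. So $W(P)$ is finite-dimensional if and only if $w(P^{[n]})$ is bounded. We claim that this happens exactly when $w_k\le w_s$ for all $k$, which is decidable.

*Proof of the claim.* If $w_k\le w_s$ for all $k$, then (15) bounds each late term by the maximum of the preceding ones.

Otherwise put
$$\gamma=\max_{k<s}\frac{w_k-w_s}{s-k}>0,$$
and let $k_1$ be the least index attaining this maximum. At a large $n$, start a solution $u$ of (15) with $(u_{n+k_0},\dots,u_{n+s-1})=(0,\dots,0,1)$. Put $z_i=w(u_i)-\gamma i$ and $z^*=z_{n+s-1}$.

We show that the following property passes from $n$ to $n+1$: $z_{n+k}\le z^*$ for all $k_0\le k<s$, with equality for some $k\ge k_1$. The definition of $\gamma$ gives $z_{n+s}\le z^*$. If equality holds for some $k>k_1$, the property persists. If not, the term $k_1$ strictly dominates the other terms with $k<s$ in (15), and so $z_{n+s}=z^*$.

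Thus $z_i=z^*$ infinitely often, and $w(u_i)$ is unbounded. The solution $u$ is a fixed $\mathbb K$-combination of the coordinate sequences of $P^{[n]}$. Since $w(P^{[n]})$ is the maximum of $w$ over these coordinates, it is unbounded too. ∎
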